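# Honest confidence intervals for ordered canonical correlations and eigenvalues without a spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald and bootstrap intervals for an ordered canonical correlation are justified only when it is well separated from the others. We construct a randomized rank-based interval that needs no separation. It applies to elliptical copulas in dimension $d$ whose scatter matrix has eigenvalues in a known interval $[1/\kappa,\kappa]$, provided $d^4(\log n)^2/n\to0$. Its coverage is asymptotically valid uniformly over margins, generators and configurations of the canonical correlations. Up to a dimension-free factor, its length is bounded in probability by a radius that measures the crowding around the target. This order is minimax for clusters of every size up to half the dimension of the smaller block. When the sum of the inverse squared gaps is $o(n)$, the length exceeds the Wald length for Kendall's tau by an arbitrarily small preassigned multiple of $n^{-1/2}$.

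The construction rests on a finite-sample bound for an ordered eigenvalue of an arbitrary symmetric matrix observed in isotropic Gaussian noise. In that model we also find the efficiency bound for an eigenvalue whose nearest gap diverges, whatever the rest of the spectrum. If $s$ is the limit of half the sum of the inverse squared gaps, in noise units, unknown eigenvectors multiply the information by $(1-s)_+$. The constants in our upper bounds are not optimized.

**Keywords:** Adaptive confidence intervals; canonical correlation analysis; Dyson Brownian motion; Kendall's tau; transelliptical distributions

**2020 MSC:** Primary 62H20, Secondary 62G15, 60B20

## 1. Introduction

Canonical correlation analysis (CCA), due to Hotelling [19], summarizes the association between two random vectors by a decreasing sequence of correlations. Langworthy et al. [22] extended it to elliptical copulas through Kendall's tau. They proved asymptotic normality in fixed dimension when the non-zero canonical correlations are distinct.

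Their simulations show the difficulty that remains. With non-zero canonical correlations $0.9, 0.5, 0.4, 1/3$, eight variables in each block and $n=200$, nominal 95% Wald intervals for the second correlation had coverage between 0.51 and 0.74. Bootstrap intervals for the higher correlations still undercovered at $n=1000$. An analyst does not know the gaps in advance. This leads us to ask for an interval that is valid for every configuration of canonical correlations, and to ask how short it can be.

At ties the limit distribution is not normal [16], and the ordinary bootstrap fails [14]. For covariance eigenvalues, Hall et al. [17] repair the bootstrap by detecting exact ties. Perturbation inequalities give intervals that need no gap [15], but their length is of order $\sqrt{d/n}$ even for an isolated correlation. First-order expansions hold under conditions on sums of inverse gaps [21], and such sums also appear in the classical bias formula of Lawley [23].

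Much more is known when a fixed number of spikes is added to a regular background. The threshold for separation from the background is known [4, 10], separated spikes can be estimated [3], and local asymptotic normality holds for spiked $F$-matrices [13]. The work closest in aim to ours is that of Bykhovskaya et al. [9], whose intervals for low-rank signals remain valid across the threshold. Their setting allows dimension proportional to $n$, which our copula result does not. We allow any rank and any pattern of ties and near-ties, and we assume no limiting spectral distribution.

We first study a symmetric matrix observed in isotropic Gaussian noise. An explicit correction of the $j$th sample eigenvalue estimates the $j$th population eigenvalue to within a constant multiple of an observable radius. The constant does not depend on the matrix, its size or $j$. This gives intervals that are valid everywhere and adapt to the local spectrum. For an eigenvalue whose nearest gap diverges, we determine the best possible accuracy, and the threshold at which intervals of bounded length cease to exist.

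Two obstacles prevent a direct application to Kendall's tau. Its distribution depends on the copula generator, and, as noted in [22], the resulting scatter estimator is not affine equivariant. We remove the first obstacle by pairing the observations at random, and the second by adding noise that makes the total error isotropic. When the sum of inverse squared gaps is small, a median over both randomizations recovers the precision of the full Kendall estimator.

Section 2 constructs the intervals and states their properties. Section 3 gives lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Confidence interval methodology

Let $\mathbb S_N$ be the space of real symmetric $N\times N$ matrices with the Frobenius inner product. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms. We begin with the model

$$H=M+G, \tag{1}$$

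where $M\in\mathbb S_N$ is unknown and $G$ is standard Gaussian in $\mathbb S_N$. Thus $G$ has variance $1$ on the diagonal and $1/2$ off it. Let $\mu_1\ge\dots\ge\mu_N$ and $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$ and $H$. Fix $\alpha\in(0,1)$ and put $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Definition 2.1 (Honest interval)** A possibly randomized interval $I=[I_-,I_+]$ for $\mu_j$ is honest if $\Pr(\mu_j<I_-)\le\alpha/2$ and $\Pr(\mu_j>I_+)\le\alpha/2$ for every $M$. In a sequence of models, asymptotic honesty means that these bounds hold up to an error tending to zero uniformly over the model. The length of $I$ is denoted by $|I|$.

For $x\in\mathbb R^N$ and $\operatorname{Im}z>0$, define

$$m_x(z)=\frac12\sum_k\frac1{z-x_k},\qquad Q_x(z)=\frac12\sum_k\frac1{|z-x_k|^2}=-\frac{\operatorname{Im}m_x(z)}{\operatorname{Im}z}.$$

**Definition 2.2 (Crowding radius)** For $\theta>0$, the crowding radius $\ell_j(x,\theta)$ is the unique $\ell>0$ such that $Q_x(x_j+i\ell)=\theta$.

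For $\theta=1$ this is the boundary function of Biane [7], evaluated at $x_j$. The radius lies between $(2\theta)^{-1/2}$ and $\{N/(2\theta)\}^{1/2}$. It is of order $\sqrt r$ when $x_j$ belongs to an $r$-fold tie far from all other coordinates. If consecutive coordinates are at least $a$ apart, it is $O(1+1/a)$, however large $N$ is.

Fix $K>0$ and define

$$\hat\eta=\ell_j(\lambda,K),\qquad \hat\mu_j=\lambda_j-\frac12\sum_k\frac{\lambda_j-\lambda_k}{(\lambda_j-\lambda_k)^2+\hat\eta^2}.$$

**Theorem 2.1 (Gap-free bound for an ordered eigenvalue)** *Let $\delta\in(0,1)$ and $0<\theta<K/(1+K)$. There is a constant $C$, depending only on $K,\theta,\delta$, such that in model (1), for all $N$, $M$ and $j$,*

$$\Pr\{|\hat\mu_j-\mu_j|\le C\hat\eta\}\ge1-\delta,\qquad \Pr\{\hat\eta\le C\ell_j(\mu,\theta)\}\ge1-\delta .$$

The first inequality gives coverage and the second gives adaptation. By comparison, Weyl's inequality gives an interval of length of order $\sqrt N$ at every $M$. Rigidity estimates for general initial spectra [1, 20] are related, but they lose factors that grow with $N$.

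For a sharper statement about isolated eigenvalues, put

$$\gamma_j=\min_{k\ne j}|\mu_j-\mu_k|,\qquad b_j=\frac12\sum_{k\ne j}\frac1{\mu_j-\mu_k},\qquad s_j=\frac12\sum_{k\ne j}\frac1{(\mu_j-\mu_k)^2}.$$

Define $\hat\gamma$, $\hat b$ and $\hat s$ in the same way from $\lambda$, and let $\tilde\mu_j=\lambda_j-\hat b$. This is a correction of the kind used in [3, 23].

**Theorem 2.2 (Isolated eigenvalues)** *Along any sequence $(N,M,j)$ with $\gamma_j\to\infty$ and $s_j\to s<1$, we have $\hat\gamma\to_p\infty$ and*

$$\lambda_j=\mu_j+b_j+O_p(1),\qquad 1+\hat s\to_p\frac1{1-s},\qquad \tilde\mu_j-\mu_j\to_d \mathcal N\Big(0,\frac1{1-s}\Big).$$

*If $s=0$, then $\tilde\mu_j-\mu_j=u^\top Gu+o_p(1)$, where $u$ is a unit eigenvector of $M$ for $\mu_j$.*

The correction matters even when $s=0$. If $N-1$ eigenvalues lie at distance $N^{3/4}$ below $\mu_1$, then $s_1\to0$ and $b_1\to\infty$. The coverage of $\lambda_1\pm c_\alpha$ then tends to zero.

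**Corollary 2.2.1 (Honest adaptive interval for an eigenvalue)** *Fix $\theta,\delta\in(0,1)$ and $K>\theta/(1-\theta)$. There are constants $\Gamma,C,C'$, depending only on $\alpha,\theta,\delta,K$, for which the interval*

$$I=\begin{cases}\tilde\mu_j\pm(c_\alpha+\delta)\sqrt{1+\hat s},&\text{if }\hat\gamma\ge\Gamma\text{ and }\hat s\le K,\\ \hat\mu_j\pm C\hat\eta,&\text{otherwise,}\end{cases}$$

*has the following properties in model (1).*

1. *It is honest for every $N$ and $j$.*
2. *For all $N,M,j$, we have $\Pr\{|I|\le C'\ell_j(\mu,\theta)\}\ge1-\delta$.*
3. *If $\gamma_j\to\infty$ and $s_j\to s\le\theta$, then $|I|\to_p2(c_\alpha+\delta)/\sqrt{1-s}$. For every $h>0$, both $\Pr(I_+<\mu_j+h)$ and $\Pr(I_->\mu_j-h)$ tend to $\Phi(h\sqrt{1-s}-c_\alpha-\delta)$.*

We now turn to CCA. Let $Z=(X^\top,Y^\top)^\top$ have continuous margins and an elliptical copula whose scatter matrix $P$ has unit diagonal. The blocks have dimensions $p\ge q$, and $d=p+q$. Fix $\kappa\ge4$ and a sequence $d_n$ with $d_n^4(\log n)^2/n\to0$. Let $\mathcal P_n$ contain all such distributions with $d\le d_n$ and with the eigenvalues of $P$ in $[1/\kappa,\kappa]$. The generator is unrestricted. We observe $n$ independent copies of $Z$, with $n$ even.

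Let $\tau$ be the matrix of pairwise Kendall correlations with its diagonal set to zero. Then $P=\mathrm{Id}+\sin(\pi\tau/2)$, with the sine taken entrywise [24]. Put

$$\Lambda(\tau)=P_0^{-1/2}PP_0^{-1/2}-\mathrm{Id},\qquad P_0=\operatorname{diag}(P_{XX},P_{YY}),$$

and let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $\Lambda(\tau)$. The first $q$ are the transelliptical canonical correlations of [22]. The others are their negatives and $p-q$ zeros.

For independent copies $Z,Z'$, let $S(Z,Z')$ be the matrix $\operatorname{sign}(Z-Z')\operatorname{sign}(Z-Z')^\top$ with its diagonal set to zero. Its mean is $\tau$. Let $\Sigma$ be its covariance operator, let $J$ be the derivative of $\Lambda$ at $\tau$, and put $\Omega=2J\Sigma J^*$. By Lemma A.4 there is a constant $\sigma=\sigma(\kappa)$ such that $\|\Omega\|\le\sigma^2/2$ throughout $\mathcal P_n$. We fix such a constant.

**Definition 2.3 (Isotropic Kendall matrix)** Split the observations into $n/2$ pairs uniformly at random. Let $\hat\tau$ and $\hat\Sigma$ be the sample mean and covariance of $S$ over the pairs. Let $\hat J$ be the derivative of $\Lambda$ at $\hat\tau$, and put $\hat\Omega=2\hat J\hat\Sigma\hat J^*$. Draw a centered Gaussian $W\in\mathbb S_d$ with covariance $\sigma^2\mathrm{Id}-\hat\Omega$, and set

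$$H=\{\sqrt n\,\Lambda(\hat\tau)+W\}/\sigma .$$

If a failure of positive definiteness leaves this undefined, take $H$ to be standard Gaussian.

Compute $\hat\mu_j,\hat\eta,\tilde\mu_j,\hat s$ from this $H$, with $K=2$. Let $t_1,t_2,t_3$ be the quartiles of $\sigma\tilde\mu_j$ conditionally on the data, that is, over the pairing and $W$. Define

$$\hat v^2=\Big[\sigma^2-\Big\{\frac{t_3-t_1}{2\Phi^{-1}(3/4)}\Big\}^2\Big]_+,\qquad I_n=\begin{cases}n^{-1/2}\{t_2\pm(c_\alpha\hat v+\delta)\},&\text{if }\hat s\le\varepsilon,\\ \sigma n^{-1/2}(\hat\mu_j\pm C\hat\eta),&\text{otherwise.}\end{cases} \tag{2}$$

On the correlation scale, the crowding radius is the solution $\ell_{n,j}>0$ of

$$\frac{\sigma^2}{n}\sum_{k=1}^d\frac1{(\rho_k-\rho_j)^2+\ell_{n,j}^2}=1 .$$

When $\rho_j$ is a simple eigenvalue with unit eigenvector $u$, put

$$\phi(Z,Z')=u^\top J\{S(Z,Z')-\tau\}u,\qquad \phi_1(Z)=E\{\phi(Z,Z')\mid Z\},$$

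$$\xi=\frac2{\sqrt n}\sum_{l=1}^n\phi_1(Z_l),\qquad v^2=\operatorname{Var}(\xi).$$

Thus $\xi$ is the first-order term of the full Kendall estimator of [22], and $v^2$ is the variance underlying its Wald interval.

**Theorem 2.3 (Honest intervals for transelliptical canonical correlations)** *Fix $\delta\in(0,1)$. There are positive constants $\varepsilon,C,C'$, depending only on $\alpha,\delta,\kappa$, for which (2) has the following properties.*

1. *It is asymptotically honest for $\rho_j$, uniformly over $\mathcal P_n$ and $j\le q$.*
2. *With the same uniformity, $\Pr(|I_n|\le C'\ell_{n,j})\ge1-\delta-o(1)$.*
3. *Along any sequence in $\mathcal P_n$ with $n^{-1}\sum_{k\le d,\,k\ne j}(\rho_k-\rho_j)^{-2}\to0$, its endpoints are*
$$\rho_j+n^{-1/2}\{\xi\pm(c_\alpha v+\delta)\}+o_p(n^{-1/2}).$$

## 3. Optimality results

### 3.1. Isolated eigenvalues

The factor $1-s$ in Corollary 2.2.1 is the cost of not knowing the eigenvectors. Let $\overline{\Pr}$ denote probability in model (1) when $M$ is replaced by $OMO^\top$, with $O$ uniformly distributed on the orthogonal group. For an interval that depends only on the sample eigenvalues, this is just probability under $M$.

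**Theorem 3.1 (Efficiency bound and threshold)** *Consider a sequence $(N,M,j)$ with $\gamma_j\to\infty$ and $s_j\to s\in[0,\infty]$. For any sequence of honest intervals and every $h>0$,*

$$\limsup\overline{\Pr}(I_+<\mu_j+h)\le\Phi\big(h\sqrt{(1-s)_+}-c_\alpha\big).$$

*The same bound holds for $\overline{\Pr}(I_->\mu_j-h)$.*

For $s<1$, Corollary 2.2.1 with $\theta\ge s$ attains this bound for all $h$ at once, up to the arbitrary constant $\delta$. For $s\ge1$, an honest interval contains any fixed neighborhood of $\mu_j$ with probability at least $1-\alpha-o(1)$. Bounded length is therefore possible for such sequences exactly when $s<1$. This extends the threshold known for spiked models [10] to an arbitrary remaining spectrum.

### 3.2. Clustered canonical correlations

**Theorem 3.2 (Minimax length)** *For each $\delta>0$ there is $c>0$ with the following property. Take any sequences $p\ge q\ge j$ and $1\le r\le(q+1)/2$ with $p+q\le d_n$. There are Gaussian distributions in $\mathcal P_n$ with $\ell_{n,j}=\{1+o(1)\}\sigma\sqrt{r/n}$ under which every interval for $\rho_j$ that is asymptotically honest over $\mathcal P_n$ satisfies*

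$$\liminf\Pr\big(|I|\ge c\sqrt{r/n}\big)\ge1-\alpha-\delta .$$

The single interval (2) therefore has the minimax order of length on all the classes $\{\ell_{n,j}\le2\sigma\sqrt{r/n}\}$ in this range. The comparison includes intervals that are not based on ranks.

## 4. Discussion

Valid inference on an ordered canonical correlation does not require a gap. The sample spectrum reveals enough about its own crowding for an interval to widen where the correlations are crowded and stay short where they are not. In the isotropic model, the accuracy available for an isolated eigenvalue is governed by the sum of inverse squared gaps. A large sum of inverse gaps causes only a removable bias.

The results have several limits. The exact factor $1-s$ is proved for model (1). For copulas we prove minimax order and a comparison with the Kendall Wald interval, and we do not claim semiparametric efficiency. Theorem 3.2 does not say that the crowding radius is the best possible length at every individual spectrum. The copula result needs a known $\kappa$ and dimension somewhat below $n^{1/4}$.

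Finally, the constant $C$ produced by the proof is far too large for practical use, and the cutoffs $\Gamma$ and $\varepsilon$ come from a subsequence argument. Numerical calibration and a simulation study remain to be done.

## Appendix - Proof of theorems

Constants denoted by $C$ may change from line to line. They never depend on the dimension, the spectrum, the index $j$ or the parameter $\eta$ below.

Let $G_t$ be standard Brownian motion in $\mathbb S_N$, and let $\lambda(t)$ be the ordered spectrum of $M+G_t$, so that $\lambda=\lambda(1)$. These eigenvalues are distinct for all $t>0$ and solve Dyson's equation

$$d\lambda_k=dB_k+\frac12\sum_{l\ne k}\frac{dt}{\lambda_k-\lambda_l},\qquad\lambda(0)=\mu, \tag{3}$$

where the $B_k$ are independent standard Brownian motions. The equation has a unique strong solution from every ordered starting point [2, Section 4.3; 11].

The first lemma combines the method of characteristics, as in [20], with a moving barrier in the spirit of Batson et al. [6]. The barrier acts only on the eigenvalues with index at least $j$, which lets us follow that index exactly.

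**Lemma A.1 (Transport along a characteristic)** *Fix $\theta,\delta\in(0,1)$. There are constants $\eta_0,C$, depending only on $\theta,\delta$, with the following property. Let $\omega$ be non-random, with $\eta=\operatorname{Im}\omega\ge\eta_0$ and $Q_\mu(\omega)\le\theta$, and put $z_t=\omega+t\,m_\mu(\omega)$. For each fixed $j$, with probability at least $1-\delta$, for all $t\in[0,1]$,*

$$|m_{\lambda(t)}(z_t)-m_\mu(\omega)|\le\frac C\eta,\qquad\Big|Q_{\lambda(t)}(z_t)-\frac{Q_\mu(\omega)}{1-tQ_\mu(\omega)}\Big|\le\frac C{\eta^2}, \tag{4}$$

$$C^{-1}|\mu_j-\omega|\le|\lambda_j(t)-z_t|\le C|\mu_j-\omega| . \tag{5}$$

*Proof. Step 1: the transform.* Write $h=\operatorname{Im}z_t=\eta\{1-tQ_\mu(\omega)\}$, so that $(1-\theta)\eta\le h\le\eta$. Put

$$y_k=\lambda_k(t)-\operatorname{Re}z_t,\qquad g_k=\{z_t-\lambda_k(t)\}^{-1},\qquad E_t=m_{\lambda(t)}(z_t)-m_\mu(\omega).$$

Let $T_1$ be the first time at which $|E_t|=\eta$. Up to time $T_1\wedge1$,

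$$\sum_k|g_k|^2=\sum_k\frac1{y_k^2+h^2}=-\frac{2\operatorname{Im}m_{\lambda(t)}(z_t)}h\le A:=\frac4{1-\theta}. \tag{6}$$

Itô's formula and the identity $g_k-g_l=(\lambda_k-\lambda_l)g_kg_l$ give

$$dE_t=\frac12\sum_kg_k^2\,dB_k+\Big(\frac14\sum_kg_k^3+\frac{E_t}2\sum_kg_k^2\Big)dt .$$

Since $|g_k|\le A/\eta$, the stopped martingale has second moment at most $A^3/\eta^2$, and the first drift term is at most $A^2/\eta$ in modulus. The inequalities of Doob and Gronwall give $\sup_{t\le T_1\wedge1}|E_t|\le C/\eta$ with probability at least $1-\delta/2$. If $\eta_0^2>C$, then $T_1>1$ on this event. This proves the first bound in (4). Taking imaginary parts and dividing by $h$ gives the second.

*Step 2: the barrier.* Define $R$ by $2R=161A+(12A)^{3/2}$. Let $D_t$ be a deterministic function, of either sign, such that

$$D_t'=R|D_t|,\qquad|D_t|\ge2\eta\ \text{ on }[0,1],\qquad y_j(0)\le D_0-|D_0|/2 .$$

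We claim that

$$\Pr\{y_j(t)\ge D_t\text{ for some }t\le T_1\wedge1\}\le(1+300A^2\eta)e^{-A\eta}. \tag{7}$$

For $k\ge j$ put $a_k=(D-y_k)^{-1}$, and let $U_r=\sum_{k\ge j}a_k^r$. Call $k\ge j$ *far* if $1/a_k\ge|D|/2$, and *near* otherwise. A far index satisfies $|y_k|\le3/a_k$ and $h\le1/a_k$, and hence $a_k^2\le10/(y_k^2+h^2)$. A near index satisfies $1\le|D|a_k/2$. By (6),

$$U_2\le10A+|D|U_3/2 . \tag{8}$$

Initially every index is far, so $U_2(0)\le10A$. Let $T_2$ be the first time at which $U_2=12A$. This time precedes any contact of $y_j$ with $D$. We work up to $T_1\wedge T_2\wedge1$, so that all $a_k$ are positive.

By Itô's formula, $dU_2=2\sum_{k\ge j}a_k^3\,dB_k+\mathcal D\,dt$, where

$$\mathcal D=3U_4+\sum_{k\ge j}a_k^3\Big\{\sum_{l\ne k}\frac1{y_k-y_l}-2\operatorname{Re}m_\mu(\omega)-2R|D|\Big\}.$$

Symmetrization and the identity $a_k-a_l=(y_k-y_l)a_ka_l$ give

$$\sum_{k,l\ge j,\ k\ne l}\frac{a_k^3}{y_k-y_l}=U_3U_1+\tfrac12U_2^2-\tfrac32U_4 .$$

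For $l<j\le k$ we have $0<y_l-y_k\le|y_l|+|D|+1/a_k$. Consequently

$$\frac1{y_k-y_l}\le-\frac1{|y_l|+|D|}+\frac1{a_k(|y_l|+|D|)^2}.$$

By (6), the last terms contribute at most $AU_2$ to $\mathcal D$. Since $|E_t|\le\eta$, we also have

$$-2\operatorname{Re}m_\mu(\omega)\le\sum_l\frac{y_l}{y_l^2+h^2}+2\eta .$$

Using $U_4\le U_2^2\le144A^2$, we obtain $\mathcal D\le300A^2+U_3(V-2R|D|)$, where

$$V=\sum_{l\ge j}\Big(a_l+\frac{y_l}{y_l^2+h^2}\Big)+\sum_{l<j}\Big(\frac{y_l}{y_l^2+h^2}-\frac1{|y_l|+|D|}\Big)+2\eta .$$

The summands are bounded as follows.

- For far $l\ge j$, the summand equals $a_l(h^2+Dy_l)/(y_l^2+h^2)$, which is at most $4|D|/(y_l^2+h^2)$.
- For near $l\ge j$, it is at most $|D|a_l^2/2+2|D|/(y_l^2+h^2)$.
- For $l<j$, it is at most $|D|/(y_l^2+h^2)$.

Hence $V\le(4A+6A+1)|D|\le11A|D|$. Moreover $2\eta U_6\le(12A)^{3/2}|D|U_3$. The drift of $e^{\eta U_2}$ therefore satisfies

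$$\eta e^{\eta U_2}(\mathcal D+2\eta U_6)\le\eta e^{\eta U_2}(300A^2-150A|D|U_3).$$

By (8), the right side is non-positive when $U_2\ge11A$. It is thus always at most $300A^2\eta e^{11A\eta}$. Optional stopping gives

$$e^{12A\eta}\Pr(T_2\le T_1\wedge1)\le e^{10A\eta}+300A^2\eta e^{11A\eta},$$

which proves (7).

*Step 3: choice of barriers.* Apply (7) with $D_t=2\max\{|y_j(0)|,\eta\}e^{Rt}$, and apply it also to the reflected spectrum. This gives the upper bound in (5).

For the lower bound, suppose first that $y_j(0)\le-3e^R\eta$. The barrier $D_t=\frac23y_j(0)e^{-Rt}$ gives $|y_j(t)|\ge\frac23e^{-R}|y_j(0)|$. The case $y_j(0)\ge3e^R\eta$ follows by reflection. In the remaining case $|\mu_j-\omega|\le C\eta$, while $|\lambda_j(t)-z_t|\ge(1-\theta)\eta$.

At most three barriers are used. For large $\eta_0$ their total failure probability is below $\delta/2$. ∎

The next lemma passes from a bound on the sample spectrum to a bound on the population spectrum.

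**Lemma A.2 (Choice of the characteristic)** *Fix $K,\eta_1>0$ and $\delta\in(0,1)$, and put $\theta=(4K+1)/(4K+2)$. Suppose that $\Pr\{\ell_j(\lambda,K)\le h_0\}\ge\delta$. Then there is a non-random $\omega$ with*

$$Q_\mu(\omega)\le\theta,\qquad\eta_1\le\operatorname{Im}\omega\le Ch_0,\qquad\operatorname{Re}\{\omega+m_\mu(\omega)\}=E\lambda_j,$$

*where $C$ depends only on $K,\eta_1,\delta$.*

*Proof.* We may enlarge $\eta_1$ as a function of $K$ and $\delta$. The eigenvalue $\lambda_j$ is a 1-Lipschitz function of $G$, so $\operatorname{Var}\lambda_j\le1$. Put $c=2/\sqrt\delta$, $h=h_0+c+\eta_1$ and $z(y)=E\lambda_j+iy$.

With probability at least $3\delta/4$, both $\ell_j(\lambda,K)\le h_0$ and $|\lambda_j-E\lambda_j|\le c$ hold. On this event $|\lambda_j+ih_0-\lambda_k|\le2|z(y)-\lambda_k|$ for all $k$ and all $y\ge h$. Hence

$$Q_\lambda\{z(y)\}\le4K\quad\text{for all }y\ge h . \tag{9}$$

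Biane [7] proved that $\omega\mapsto\omega+m_\mu(\omega)$ is a homeomorphism from $\{\operatorname{Im}\omega>0,\ Q_\mu(\omega)<1\}$ onto the upper half-plane. Let $\omega(y)$ be the preimage of $z(y)$. Then

$$\operatorname{Im}\omega(y)=\frac y{1-Q_\mu\{\omega(y)\}}\ge y,$$

so $Q_\mu\{\omega(y)\}\to0$ as $y\to\infty$.

Suppose that $Q_\mu\{\omega(h)\}>\theta$. By continuity, $Q_\mu\{\omega(y)\}=\theta$ for some $y>h$. For large $\eta_1$, (4) gives $Q_\lambda\{z(y)\}\ge4K+1-C/\eta_1^2>4K$ with probability at least $1-\delta/4$. This contradicts (9).

Thus $\omega=\omega(h)$ satisfies $Q_\mu(\omega)\le\theta$ and $h\le\operatorname{Im}\omega\le h/(1-\theta)$. Finally $h\le Ch_0$, because the hypothesis forces $h_0\ge(2K)^{-1/2}$. ∎

**Proof of Theorem 2.1** Let $h_0$ be a $\delta$-quantile of $\hat\eta$, so that $\Pr(\hat\eta<h_0)\le\delta\le\Pr(\hat\eta\le h_0)$. Take $\omega$ from Lemma A.2, with $\eta_1$ large enough for Lemma A.1 to apply.

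With probability at least $1-3\delta$, we have $\hat\eta\ge h_0$ and $|\lambda_j-E\lambda_j|\le\delta^{-1/2}$, and (4) and (5) hold. Put $\zeta=\lambda_j+i\hat\eta$, and recall that $\hat\eta\ge(2K)^{-1/2}$. On this event,

$$|\zeta-z_1|\le C\hat\eta,\qquad|\mu_j-\omega|\le C|\lambda_j-z_1|\le C\hat\eta,\qquad|z_1-m_\lambda(z_1)-\omega|\le C .$$

The Cauchy–Schwarz inequality gives

$$|m_\lambda(\zeta)-m_\lambda(z_1)|\le|\zeta-z_1|\{Q_\lambda(\zeta)Q_\lambda(z_1)\}^{1/2}\le C\hat\eta .$$

Since $\hat\mu_j=\operatorname{Re}\{\zeta-m_\lambda(\zeta)\}$, we obtain $|\hat\mu_j-\mu_j|\le C\hat\eta$. Replacing $\delta$ by $\delta/3$ proves the first assertion.

For the second, let $\theta$ be as in the theorem, and choose $K'$ with $\theta/(1-\theta)<K'<K$. Apply Lemma A.1 at $\omega=\mu_j+i\eta$, where $\eta=\max\{\ell_j(\mu,\theta),\eta_0\}$ and $\eta_0$ is large. With probability at least $1-\delta$, we have $Q_\lambda(z_1)\le K'$ and $|\lambda_j-z_1|\le C\eta$. For $y>\max(C,1)\eta$ and all $k$,

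$$|\lambda_j+iy-\lambda_k|\ge(1-C\eta/y)\,|\operatorname{Re}z_1+iy-\lambda_k|\ge(1-C\eta/y)\,|z_1-\lambda_k| .$$

Hence $Q_\lambda(\lambda_j+iy)\le K$ when $y$ is a large constant multiple of $\eta$. This gives $\hat\eta\le C\eta\le C\ell_j(\mu,\theta)$. ∎

**Proof of Theorem 2.2** Put

$$x_t=\mu_j+tb_j,\qquad y_t=\lambda_j(t)-x_t,\qquad s(t)=\frac s{1-st},\qquad F_t(z)=\frac12\sum_{k\ne j}\frac1{z-\lambda_k(t)} .$$

Let $\hat\gamma_t$ and $\hat s_t$ be computed from $\lambda(t)$. All estimates below are uniform in $t\in[0,1]$.

For a large fixed $\eta$, let $\omega=\mu_j+i\eta$. Since $\gamma_j\to\infty$,

$$Q_\mu(\omega)=s+(2\eta^2)^{-1}+o(1),\qquad\operatorname{Re}m_\mu(\omega)=b_j+o(1).$$

Lemma A.1 therefore applies with $\theta=(1+s)/2$, and $\operatorname{Re}z_t=x_t+o(1)$. Apply (5) to $j$ and its neighbors. Since the failure probability is arbitrary, $y_t=O_p(1)$ and $\hat\gamma_t\to_p\infty$.

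The $j$th terms of $Q_{\lambda(t)}(z_t)$ and $m_{\lambda(t)}(z_t)$ are at most $C/\eta^2$ and $C/\eta$ in modulus. All other eigenvalues are at diverging distance from $z_t$. Hence

$$Q_{\lambda(t)}(z_t)=\{1+o_p(1)\}\hat s_t+O(\eta^{-2}).$$

By (4) this implies $\hat s_t=O_p(1)$. Taylor expansion then gives

$$\operatorname{Re}m_{\lambda(t)}(z_t)=F_t(x_t)+O(\eta^{-1})+o_p(1).$$

Insert these two expressions into (4), take the limit along the sequence, and then let $\eta\to\infty$. We obtain

$$\inf_t\hat\gamma_t\to_p\infty,\qquad\sup_t|\hat s_t-s(t)|\to_p0,\qquad\sup_t|F_t(x_t)-b_j|\to_p0 . \tag{10}$$

Consequently $F_t\{\lambda_j(t)\}=b_j-s(t)y_t+o_p(1)$. Equation (3) becomes $dy_t=dB_j-\{s(t)y_t+o_p(1)\}dt$, with $y_0=0$. Solving this linear equation gives

$$\tilde\mu_j-\mu_j=y_1+b_j-F_1(\lambda_j)=\frac{y_1}{1-s}+o_p(1)=\int_0^1\frac{dB_j(t)}{1-st}+o_p(1).$$

The integral is normal with variance $1/(1-s)$. This proves every assertion except the last.

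Now let $s=0$. The normal limit holds under both $M$ and $M+uu^\top$. For a fixed $c$, compare the tests

$$\psi=1(\tilde\mu_j-\mu_j>c),\qquad\psi^*=1\{u^\top(H-M)u>c\}$$

of the first matrix against the second. They have the same limiting size and power, and the likelihood ratio is $\exp\{u^\top(H-M)u-1/2\}$. Under $M$, therefore,

$$E\big\{(\psi^*-\psi)(e^{u^\top Gu}-e^c)\big\}\to0 .$$

The integrand is non-negative and $u^\top Gu$ is standard normal, so $\Pr(\psi\ne\psi^*)\to0$. Letting $c$ range over a fine finite grid proves $\tilde\mu_j-\mu_j=u^\top Gu+o_p(1)$. ∎

**Lemma A.3 (Isolation in the sample implies isolation in the population)** *Fix $K,\delta>0$. Suppose that along a sequence $\Gamma\to\infty$ and $\Pr(\hat\gamma\ge\Gamma,\ \hat s\le K)\ge\delta$. Then $\gamma_j\to\infty$ and $\limsup s_j<1$.*

*Proof.* On the stated event, $\ell_j(\lambda,2K)\le(2K)^{-1/2}$. Lemma A.2 gives $\omega$ with $Q_\mu(\omega)\le\theta<1$ and bounded imaginary part. We take $\eta_1$ large enough to apply (5) to $j$ and each of its neighbors with failure probability $\delta/8$.

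Since $\Pr(|\lambda_j-E\lambda_j|>2/\sqrt\delta)\le\delta/4$, the stated event contains an outcome at which these bounds all hold and $|\lambda_j-z_1|=O(1)$. At that outcome $|\lambda_{j\pm1}-z_1|\ge\Gamma-O(1)$. By (5), the deterministic quantities satisfy $|\mu_j-\omega|=O(1)$ and $|\mu_{j\pm1}-\omega|\to\infty$. Thus $\gamma_j\to\infty$ and $s_j\le\{1+o(1)\}Q_\mu(\omega)$. ∎

**Proof of Corollary 2.2.1** Put $\beta=\alpha/2-\Phi(-c_\alpha-\delta)>0$. By Theorem 2.1, choose $C$ so that $\hat\mu_j\pm C\hat\eta$ misses $\mu_j$ with probability at most $\beta/2$.

We claim that for large $\Gamma$ the following holds for all $N,M,j$: the probability that the first branch is used and misses on a given side is at most $\alpha/2-\beta/2$. Otherwise there is a violating sequence with $\Gamma\to\infty$. By Lemma A.3, Theorem 2.2 applies along a subsequence. The probability in question is then at most $\Phi(-c_\alpha-\delta)+o(1)=\alpha/2-\beta+o(1)$, a contradiction. This proves part 1.

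Part 2 follows from Theorem 2.1, because the first branch has bounded length and $\ell_j(\mu,\theta)\ge(2\theta)^{-1/2}$. In part 3 the first branch is used with probability tending to one, and Theorem 2.2 gives the limits. ∎

**Lemma A.4 (Reduction to isotropic noise)** *Throughout $\mathcal P_n$, $\|\Omega\|$ is bounded by a constant depending only on $\kappa$. Uniformly over $\mathcal P_n$, the law of the matrix $H$ in Definition 2.3 is within $o(1)$, in total variation, of model (1) with $M=\sqrt n\,\Lambda(\tau)/\sigma$.*

*Proof.* The difference of two independent latent elliptical vectors is elliptical with scatter $P$ and has no atom at zero. Hence $\operatorname{sign}(Z-Z')$ has the law of $e=\operatorname{sign}(V)$, where $V\sim\mathcal N(0,P)$.

As in [5], write $V=V_0+\kappa^{-1/2}V_1$, where $V_0$ and $V_1$ are independent Gaussian vectors and $V_1$ is standard. Given $V_0$, the signs are independent with means $f_k=2\Phi(\sqrt\kappa V_{0k})-1$. We have $Ef=0$, and the Gaussian Poincaré inequality gives $\|\operatorname{Cov}f\|\le\kappa^2$. For a symmetric matrix $A$ with zero diagonal, $E(e^\top Ae\mid V_0)=f^\top Af$ and

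$$\operatorname{Var}(e^\top Ae\mid V_0)\le4|Af|^2+2|A|^2 .$$

A second use of the Poincaré inequality gives $\operatorname{Var}(f^\top Af)\le4\kappa^2E|Af|^2\le4\kappa^4|A|^2$. Therefore $\|\Sigma\|\le10\kappa^4$.

On the Frobenius ball of radius $1/(4\kappa)$ about $\tau$, the first two derivatives of $\Lambda$ are bounded by $C(\kappa)$ with respect to Frobenius norms. For the entrywise sine this follows from $|A\circ A'|\le|A||A'|$. For the inverse square root it follows by differentiating

$$P_0^{-1/2}=\frac1\pi\int_0^\infty(P_0+t\,\mathrm{Id})^{-1}t^{-1/2}\,dt .$$

This proves the bound on $\|\Omega\|$. Since $|\hat\tau-\tau|=O_p(d/\sqrt n)$, it also gives, in Frobenius norm,

$$\sqrt n\{\Lambda(\hat\tau)-\Lambda(\tau)\}=\sqrt n\,J(\hat\tau-\tau)+O_p(d^2/\sqrt n). \tag{11}$$

We now use the theorem of Zhai [25]. For $m$ independent, identically distributed, centered vectors in $\mathbb R^D$ of norm at most $b$, the normalized sum is within $5\sqrt D\,b(1+\log m)/\sqrt m$ of the Gaussian law with the same covariance, in quadratic Wasserstein distance. Here $m=n/2$, $D\le d^2$ and $b\le2d$. The left side of (11) can therefore be coupled with $G'\sim\mathcal N(0,\Omega)$ to within $O_p(d^2\log n/\sqrt n)=o_p(1)$.

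In Hilbert–Schmidt norm, $\hat\Sigma-\Sigma$ is $O_p(d^2/\sqrt n)$ and $\Sigma$ is $O(d)$. Also $\|\hat J-J\|=O_p(d/\sqrt n)$. Hence $\hat\Omega-\Omega$ is $o_p(1)$ in Hilbert–Schmidt norm.

Given the data and the pairing, $\sigma H$ has law $\mathcal N\{\sqrt n\Lambda(\hat\tau),\sigma^2\mathrm{Id}-\hat\Omega\}$, except on an event of vanishing probability. Compare it with $\mathcal N(\sigma M+G',\sigma^2\mathrm{Id}-\Omega)$, whose covariance is at least $\sigma^2\mathrm{Id}/2$. The Gaussian formula for Kullback–Leibler divergence and Pinsker's inequality show that their total variation distance is $o_p(1)$. Averaging the second law over $G'$ gives $\mathcal N(\sigma M,\sigma^2\mathrm{Id})$. All the bounds are uniform over $\mathcal P_n$. ∎

**Proof of Theorem 2.3** Consider first a sequence as in part 3. Then $\gamma_j\to\infty$ and $s_j\to0$. Theorem 2.2, Lemma A.4 and (11) give $\hat s\to_p0$ and

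$$\sigma\tilde\mu_j-\sqrt n\rho_j=\xi+\Delta+u^\top Wu+o_p(1),\qquad\Delta=\frac2{\sqrt n}\sum_{\text{pairs }\{k,l\}}\phi_2(Z_k,Z_l), \tag{12}$$

where $\phi_2(z,z')=\phi(z,z')-\phi_1(z)-\phi_1(z')$. These kernels have bounded variances and are bounded in modulus by $Cd=o(\sqrt n)$.

It suffices to argue along subsequences on which $v^2\to v_0^2$ and $\operatorname{Var}\Delta\to w_0^2$. Lyapunov's theorem gives $\xi\to_d\mathcal N(0,v_0^2)$. Also

$$v^2+\operatorname{Var}\Delta=2\operatorname{Var}\phi=\langle uu^\top,\Omega(uu^\top)\rangle\le\sigma^2/2 .$$

Thus $u^\top Wu$ is conditionally normal, with variance tending in probability to $\sigma^2-v_0^2-w_0^2$.

To find the conditional law given the data, we use the two-copy argument of Hoeffding [18]. Let $(\Delta',W')$ come from a second, independent randomization. Given the two pairings, the summands of $\Delta$ and $\Delta'$ have a dependency graph of degree at most two. Their third absolute moments sum to $O(d/\sqrt n)\to0$. The central limit theorem for dependency graphs of bounded degree [12] therefore applies to every linear combination of $\Delta$ and $\Delta'$.

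The kernel $\phi_2$ is degenerate, so only pairs common to both pairings contribute to the covariance of $\Delta$ and $\Delta'$. There are $O_p(1)$ such pairs. Hence $\Delta+u^\top Wu$ and $\Delta'+u^\top W'u$ converge jointly to independent $\mathcal N(0,\sigma^2-v_0^2)$ variables.

Given the data, these two variables are independent and identically distributed. Their conditional distribution function therefore converges at each point in mean square. The limit is non-degenerate, so (12) yields convergence of the conditional quartiles, and

$$t_2=\sqrt n\rho_j+\xi+o_p(1),\qquad\hat v=v+o_p(1). \tag{13}$$

This proves part 3 for any fixed $\varepsilon>0$.

For part 1, put $\beta=\alpha/2-\Phi(-c_\alpha-\delta/\sigma)>0$. By Theorem 2.1 and Lemma A.4, choose $C$ so that the second interval in (2) misses $\rho_j$ with probability at most $\beta/2+o(1)$.

We claim that, for some $\varepsilon>0$ not depending on $(d_n)$, the first branch is used and misses on a given side with probability at most $\alpha/2-\beta/2+o(1)$, uniformly. Otherwise a diagonal selection gives a sequence with $\varepsilon\to0$ and $d^4(\log n)^2/n\to0$ along which this probability exceeds $\alpha/2-\beta/2$.

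The event $\hat s\le\varepsilon$ implies $\hat\gamma\ge(2\varepsilon)^{-1/2}$. By Lemmas A.3 and A.4, $\gamma_j\to\infty$ and $s_j\to s<1$ along a subsequence. Theorem 2.2 gives $\hat s\to_ps/(1-s)$, which forces $s=0$. Then (13) and $v\le\sigma$ bound the probability by $\Phi(-c_\alpha-\delta/\sigma)+o(1)=\alpha/2-\beta+o(1)$. This contradiction proves part 1.

For part 2, note that $\ell_{n,j}=\sigma n^{-1/2}\ell_j(\mu,1/2)\ge\sigma n^{-1/2}$. The first branch has length at most $2(c_\alpha\sigma+\delta)/\sqrt n$. The second is controlled by Lemma A.4 and Theorem 2.1, with $K=2$ and $\theta=1/2$. ∎

**Proof of Theorem 3.1** Take $M$ diagonal, let $e_j$ be the $j$th coordinate vector, and put $\nu=\mu+he_j$. Eventually $h<\gamma_j$, so $\nu$ is ordered.

Average the indicator of $\{I_+<\mu_j+h\}$ over orthogonal conjugations of $H$ and over any randomization. This gives a test $\psi$ that depends only on the spectrum. It satisfies $E_\nu\psi\le\alpha/2$ by honesty, and $E_\mu\psi=\overline{\Pr}(I_+<\mu_j+h)$.

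Suppose first that $s<1$. Fix $T\in(0,1)$, and for $t\le T$ put

$$f(t)=h\Big(1-\frac tT\Big),\qquad w(t)=f'(t)+s(t)f(t)=-\frac{h(1-sT)}{T(1-st)} .$$

Then $\int_0^Tw^2\,dt=h^2(1-sT)/T$. Let $\lambda(t)$ solve (3) from $\mu$ with driving motion $B$. Let $\lambda^*(t)$ solve it from $\nu$ with driving motion $B+e_j\int_0^tw$. As in the coupling of [8], the difference $x=\lambda^*-\lambda$ satisfies

$$x'=-\mathcal L_tx+we_j,\qquad(\mathcal L_tx)_k=\sum_{l\ne k}c_{kl}(x_k-x_l),\qquad c_{kl}=\frac1{2(\lambda_k-\lambda_l)(\lambda_k^*-\lambda_l^*)}>0 .$$

The maximum principle gives $\max_k|x_k|\le h+\int_0^T|w|$. By (10), uniformly in $t\le T$, we have $\sum_lc_{jl}-s(t)\to_p0$ and $\max_lc_{jl}\to_p0$. Hence $|\mathcal L_te_j-s(t)e_j|\to_p0$ uniformly.

The vector $y=x-fe_j$ starts at zero and solves $y'=-\mathcal L_ty-f\{\mathcal L_te_j-s(t)e_j\}$. Since $\mathcal L_t$ is positive semi-definite and $f(T)=0$,

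$$|\lambda^*(T)-\lambda(T)|=|y(T)|\le h\int_0^T|\mathcal L_te_j-s(t)e_j|\,dt\to_p0 .$$

The function $\Psi(x)=E\psi\{\operatorname{diag}(x)+\sqrt{1-T}\,G\}$ takes values in $[0,1]$ and has Lipschitz constant at most $(1-T)^{-1/2}$. Therefore

$$E_\mu\psi=E\Psi\{\lambda(T)\}=E\Psi\{\lambda^*(T)\}+o(1).$$

Regard $\Psi$, evaluated at the solution started from $\nu$, as a test based on the driving path. When that path is $B$, its expectation is $E_\nu\psi\le\alpha/2$. The Cameron–Martin theorem and the Neyman–Pearson lemma bound its expectation under the shifted path:

$$E\Psi\{\lambda^*(T)\}\le\Phi\big(h\sqrt{(1-sT)/T}-c_\alpha\big).$$

Letting $T\uparrow1$ proves the result for $s<1$.

Now let $s\ge1$, and fix $s'\in(0,1)$. The terms of $s_j$ tend to zero uniformly. We can therefore select index sets $\mathcal J\ni j$ whose partial sums tend to $s'$. The entries of $H$ outside the principal block $\mathcal J$ are independent of that block and have the same law under $\mu$ and $\nu$. Integrating them out of $\psi$ gives an orthogonally invariant test on the block, with the same size and power. The preceding argument gives the bound with $s'$ in place of $s$, and we let $s'\uparrow1$.

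The assertion for $I_-$ follows by reflection. ∎

**Proof of Theorem 3.2** We use the standard second moment argument for a spike in a random direction. At least one of the blocks $\{j,\dots,j+r-1\}$ and $\{j-r+1,\dots,j\}$ lies in $\{1,\dots,q\}$.

Take Gaussian data with $P_{XX}$ and $P_{YY}$ equal to identity matrices. Let $P_{XY}$ be diagonal, with entries $1/2$ on the chosen block, $3/4$ before it and $0$ after it. This distribution belongs to $\mathcal P_n$. The indices outside the block contribute at most $16\sigma^2d/n\to0$ to the equation defining $\ell_{n,j}$. Hence $\ell_{n,j}=\{1+o(1)\}\sigma\sqrt{r/n}$.

Let $h=c\sqrt{r/n}$, and let $a$ be uniform on the unit sphere of $\mathbb R^r$. Add $haa^\top$ to the chosen block of $P_{XY}$ in the first case, and subtract it in the second. For large $n$ these alternatives belong to $\mathcal P_n$, and they have $\rho_j=1/2+h$ or $\rho_j=1/2-h$ respectively.

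On the chosen block, $X+Y$ and $X-Y$ are independent. After standardization, each has covariance $\mathrm{Id}+baa^\top$ for some $|b|\le2h$. Under the standard Gaussian law, the likelihood ratios of two such spikes $a,a'$ have inner product $\{1-b^2(a^\top a')^2\}^{-1/2}$. The chi-square divergence between the mixture and the original law of the sample therefore satisfies, for large $n$ and $c<1/4$,

$$1+\chi^2\le E\{1-4h^2(a^\top a')^2\}^{-n}\le E\exp\{8c^2r(a^\top a')^2\}\le(1-16c^2)^{-1/2},$$

where $a'$ is an independent copy of $a$. The last step holds because the even moments of $\sqrt r\,a^\top a'$ are at most those of a standard normal variable.

Choose $c$ so that the total variation distance is at most $\delta$. In the first case, honesty gives, under the original law,

$$\Pr(I_-\le1/2)\ge1-\alpha/2-o(1),\qquad\Pr(I_+\ge1/2+h)\ge1-\alpha/2-\delta-o(1).$$

Together these prove the claim. The second case is symmetric. ∎
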